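\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\expect}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tad}{\tau_{\mathrm{ad}}}
\newcommand{\tcv}{\tau_{\mathrm{cv}}}

\begin{document}

\title{Optimal Adaptation Time for Renewal Systems\\ with Nonconcave Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A controller processes tasks one after another. Every task reveals a random menu of options, and performance is a function of ratios of the resulting averages. The task distribution is unknown and can change without notice. The adaptation time is the number of tasks needed to come within $\epsilon$ of optimal after an arbitrary past. For a concave utility of ratios with a common denominator, Neely showed that it has the same order $1/\epsilon^2$ as the convergence time from a fresh start. This paper treats all Lipschitz objectives and shows that the two times separate. For every objective that is not quasi-concave, the optimal adaptation time is $\Theta(1/\epsilon^4)$, although convergence takes only $O(1/\epsilon^3)$, and no deterministic algorithm can adapt. Every quasi-concave objective has a deterministic algorithm with adaptation time $O(1/\epsilon^3)$. Each exponent between $2$ and $3$ is optimal for some such objective, although convergence takes only $O(1/\epsilon^2)$. When the ratios have separate denominators, as with per-user energy efficiency, the exponent is $4$ for every nondecreasing utility that is not of max-min type.
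\end{abstract}

\section{Introduction}

Let $\cB\subseteq\mathbb{R}^d$ be compact and convex. A controller handles tasks $k=1,2,3,\ldots$ in sequence. When task $k$ begins, it is shown a random matrix $M[k]$ with finitely many rows, each a point of $\cB$. It selects one row, called $X[k]$. Performance over a block $I$ of consecutive tasks is $F(\overline{X}_I)$, where $\overline{X}_I$ is the average of the selected rows and $F:\cB\to\mathbb{R}$ is a given Lipschitz function.

In the renewal system of Neely \cite{source}, a row consists of a duration $t\in[t_{min},t_{max}]$, with $t_{min}>0$, and a reward vector $r\in\mathbb{R}^n$. The objective is
\begin{equation}\label{eq:common}
F(t,r)=\psi(r_1/t,\ldots,r_n/t)
\end{equation}
for a concave utility $\psi$. Two natural variations fall outside that model. The utility may be nonconcave, as with the sigmoidal utilities used for inelastic traffic \cite{lee}. Alternatively, each ratio may have its own denominator $t_i\in[t_{min},t_{max}]$:
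\begin{equation}\label{eq:separate}
F(t,r)=\psi(r_1/t_1,\ldots,r_n/t_n).
\end{equation}
This is the case when user $i$ cares about its own bits per joule \cite{zappone}.

\subsection{Example task matrix}

Suppose that two users share a channel and that every task offers the same two modes:
\[
M[k]=\begin{array}{ccccc}
\mbox{energy 1}&\mbox{energy 2}&\mbox{bits 1}&\mbox{bits 2}&\\
1&3&3&3&\mbox{mode 1}\\
3&1&3&3&\mbox{mode 2}
\end{array}
\]
Let $F$ be the sum of the two energy efficiencies. Either mode, used throughout a block, earns $3+1=4$. A controller that changes mode halfway earns $1.5+1.5=3$. Now let the entries be random, with a distribution that changes over time. The controller must sometimes change mode, and each change damages every block that has it near the middle.

\subsection{Optimal utility and adaptation time}

An \emph{algorithm} selects $X[k]$ as a measurable function of $M[1],\ldots,M[k]$ and of a random seed that is independent of all the matrices. It is \emph{deterministic} if it uses no seed.

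For a matrix distribution $\mu$, let $\Gamma_\mu$ be the closure of the set of expectations $\expect{X}$ that result from selecting, possibly at random, a row $X$ of a matrix drawn from $\mu$. This set is compact and convex. Put
\[
F_\mu^*=\max_{x\in\Gamma_\mu}F(x).
\]
This is the optimal long-run value for i.i.d.\ tasks, since the running average of any algorithm approaches $\Gamma_\mu$ with probability $1$ \cite[Lemma 1]{neely-adaptive}.

Call $I=\{k_0,\ldots,k_0+m-1\}$ a \emph{$\mu$-block} if its matrices are i.i.d.\ with law $\mu$ and independent of the earlier matrices. As in \cite{source}, the law of the earlier matrices is arbitrary. The \emph{gap} on $I$ is
\begin{equation}\label{eq:gap}
F_\mu^*-\expect{F(\overline{X}_I)}.
\end{equation}
The \emph{adaptation time} $\tad(\epsilon)$ is the least $m_0$ for which one algorithm has gap at most $\epsilon$ on every $\mu$-block of size at least $m_0$, for every $\mu$. The algorithm may depend on $\cB$, $F$ and $\epsilon$, but not on $\mu$ or $k_0$. The \emph{convergence time} $\tcv(\epsilon)$ is defined in the same way, using only blocks with $k_0=1$.

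The criterion in \cite{source} is $F(\expect{\overline{X}_I})$, with the expectation inside. Our adaptation algorithm for quasi-concave objectives meets both criteria. For all other objectives, no algorithm meets the criterion of \cite{source} uniformly in $\mu$ (Section \ref{sec:variants}). This is the reason for using \eqref{eq:gap}.

\subsection{Results}

Recall that $F$ is \emph{quasi-concave} if all its superlevel sets $C_y=\{x\in\cB:F(x)\ge y\}$ are convex. The following statements hold as $\epsilon\to0$, with no hidden logarithms.
\begin{enumerate}
\item For \emph{every} Lipschitz $F$ that is not quasi-concave,
\[
\tad(\epsilon)=\Theta(1/\epsilon^4),
\]
and deterministic algorithms have infinite adaptation time (Theorems \ref{thm:general} and \ref{thm:converse}).
\item Every Lipschitz quasi-concave $F$ has $\tad(\epsilon)=O(1/\epsilon^3)$, attained deterministically. For each $a\in[2,3]$ there is a nondecreasing quasi-concave utility of two rewards with $\tad(\epsilon)=\Theta(1/\epsilon^a)$ (Theorems \ref{thm:quasi} and \ref{thm:spectrum}).
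\item With separate denominators, a nondecreasing utility falls under the first case unless it has the form $\min_i\phi_i(\theta_i)$ (Corollary \ref{cor:separate}).
\end{enumerate}
Thus the adaptation exponents that are at least $2$ form exactly the set $[2,3]\cup\{4\}$. For comparison, convergence time is $O(1/\epsilon^3)$ in the first case and $O(1/\epsilon^2)$ in the second. Not knowing when a block starts can therefore cost a full factor of $1/\epsilon$.

\subsection{Prior work}

Renewal optimization with utility functions goes back to \cite{neely-tac,sno}. For a single ratio, \cite{neely-jmlr} proves that the optimal convergence time is $\Theta(1/\epsilon^2)$. The same order is attained for adaptation in \cite{neely-adaptive}, with time average constraints, and in \cite{source}, with concave utilities. The distinction between convergence and adaptation is studied for slotted systems in \cite{neely-fw}. The converse bounds in these papers concern convergence, so they do not decide whether adaptation is inherently slower. Nonconcave functions of time averages are treated in \cite{neely-nonconvex,wei-neely}, with guarantees of local optimality under a fixed distribution. The guarantees below are global and hold after an arbitrary past.

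Our algorithms draw on several known ideas. Rows are selected by a max-weight rule \cite{tassiulas,sno} that steers the average toward a target, in the manner of approachability \cite{blackwell}. Its analysis is that of online gradient descent \cite{zinkevich,agrawal-soda}. Comparing estimates over nested windows is Lepskii's method \cite{lepski}, which is applied to distribution drift in \cite{mazzetto}. Stabilizing a maximizer by exponential noise comes from \cite{kalai}. We spread the noise over several spatial scales, in the spirit of chaining \cite{gaillard}.

The closest analogue of the exponent $4$ is in replicable learning \cite{ilps}. There, deciding the sign of a coin's bias to tolerance $\epsilon$, so that two runs with a shared seed and independent data disagree with probability at most $\epsilon$, takes about $1/\epsilon^4$ samples. The use of one persistent seed is borrowed from that setting. Its lower bound does not apply here, because a scheduler can remember its earlier decision and repeat it. Indeed, that is how convergence time $O(1/\epsilon^3)$ is obtained. Our converse holds for algorithms with unlimited memory.

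\subsection{Notation}

The norm is Euclidean, and $\dist(x,S)$ is the distance from $x$ to a set $S$. Write $(u)_+=\max\{u,0\}$, with the convention $(u)_+^0=1_{\{u>0\}}$. A bar denotes an average over the block under discussion. The letter $C$ without a subscript denotes a constant that may depend on $\cB$ and $F$ and may change between lines. Throughout, $0<\epsilon\le1/2$.

\section{Preliminaries}

\subsection{A relaxed Jensen inequality}

Fix $\beta\in[0,1]$. Say that $F$ has \emph{Jensen order $\beta$} if there is a constant $\Lambda$ such that
\begin{equation}\label{eq:jensen}
F(\expect{Y})\ge y-\Lambda\,\expect{(y-F(Y))_+^\beta}
\end{equation}
for every $\cB$-valued random vector $Y$ and every $y\le\max_{\cB}F$.

\begin{lem}\label{lem:jensen}
(a) Objective \eqref{eq:common} with concave $\psi$ has Jensen order $1$. So does $\min_i r_i/t_i$.

(b) Let $F$ be Lipschitz and quasi-concave. If $\dist(x,C_y)\le C(y-F(x))_+^\beta$ for all $x\in\cB$ and $y\le\max_{\cB}F$, then $F$ has Jensen order $\beta$. This condition always holds for $\beta=0$.
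\end{lem}

\begin{proof}
(a) Write $Y=(T,R)$. Jensen's inequality under the measure with density $T/\expect{T}$, as in \cite[Lemma 1]{source}, gives
\[
F(\expect{Y})-y\ge\frac{\expect{T(F(Y)-y)}}{\expect{T}}\ge-\frac{t_{max}}{t_{min}}\expect{(y-F(Y))_+}.
\]
For the minimum of ratios, the same lower bound holds for each $\expect{R_i}/\expect{T_i}-y$, because $R_i\ge T_iF(Y)$.

(b) The function $\dist(\cdot,C_y)$ is convex. If $F$ is $L$-Lipschitz, then
\[
F(\expect{Y})\ge y-L\dist(\expect{Y},C_y)\ge y-L\,\expect{\dist(Y,C_y)}.
\]
For $\beta=0$ the condition holds because $\cB$ is bounded.
\end{proof}

\subsection{Stable maximization}

Let $J=\lceil\log_2(1/\epsilon)\rceil$. Take nested dyadic partitions of $[0,1]^d$ at levels $j=0,\ldots,J$. Level $j$ has $2^{dj}$ cells of diameter $\sqrt d\,2^{-j}$. Let $c_j(x)$ be the level-$j$ cell containing $x$, and let $\cG$ be a nonempty set with at most one point in each level-$J$ cell.

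Give every cell $c$ at every level $j\ge1$ an independent exponential variable $\xi_{j,c}$ of mean $1$. For $V:\cG\to\mathbb{R}$ define
\begin{equation}\label{eq:selector}
\Xi(x)=\epsilon\sum_{j=1}^J2^{-j/2}\xi_{j,c_j(x)},\qquad
S(V)=\arg\max_{x\in\cG}\,[V(x)+\Xi(x)].
\end{equation}
Here and below, ties are broken in a fixed order.

\begin{lem}\label{lem:stable}
For nonrandom functions $V,V':\cG\to\mathbb{R}$,
\begin{align}
\expect{V(S(V))}&\ge\max_{\cG}V-C\epsilon,\label{eq:sel1}\\
\expect{\norm{S(V)-S(V')}}&\le\frac{C}{\epsilon}\max_{\cG}|V-V'|.\label{eq:sel2}
\end{align}
\end{lem}

\begin{proof}
Since $\Xi\ge0$, we have $V(S(V))\ge\max V-\max\Xi$. The maximum of $N$ unit exponentials has mean at most $1+\ln N$. Hence $\expect{\max\Xi}\le\epsilon\sum_j2^{-j/2}(1+dj\ln2)\le C\epsilon$, which proves \eqref{eq:sel1}.

Fix a level $j\ge1$ and put $\epsilon_j=\epsilon2^{-j/2}$. Score each level-$j$ cell that meets $\cG$ by the largest value of $V+\Xi$ in it. Let $\lambda_j$ be the lead of the best cell over the second best, with $\lambda_j=\infty$ if only one cell is scored. For all real $z$ and all $u\ge0$,
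\[
P[\epsilon_j\xi_{j,c}>z+u]\ge e^{-u/\epsilon_j}P[\epsilon_j\xi_{j,c}>z].
\]
Condition on every variable except $\xi_{j,c}$. The inequality shows that the probability that $c$ leads by more than $u$ is at least $e^{-u/\epsilon_j}$ times the probability that $c$ leads. Ties have probability zero, so summing over $c$ gives $P[\lambda_j\le u]\le u/\epsilon_j$.

Put $\delta=\max|V-V'|$. If $S(V)\neq S(V')$, let $j$ be the first level at which they lie in different cells. Then $\lambda_j\le2\delta$, and their distance is at most $\sqrt d\,2^{1-j}$. The expected distance is therefore at most $\sum_j\sqrt d\,2^{1-j}(2\delta/\epsilon_j)\le C\delta/\epsilon$.
\end{proof}

\section{Problem formulation}\label{sec:formulation}

\subsection{Boundedness assumptions}

In Sections \ref{sec:formulation}--\ref{sec:performance} we translate and rescale so that $\cB\subseteq[0,1]^d$, the diameter of $\cB$ is at most $1$, and $F$ is $1$-Lipschitz. This affects only constants. Form $\cG$ by taking one point of $\cB$ from each level-$J$ cell that meets $\cB$. Every point of $\cB$ is then within $\sqrt d\,\epsilon$ of $\cG$.

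\subsection{Stochastic model}

Fix $\mu$ and drop it from the notation. The support function of $\Gamma$ is
\[
g(q)=\expect{\max_{x\in Row(M)}q^\top x},
\]
where $Row(M)$ is the set of rows of a matrix $M$ with law $\mu$. Define
\begin{equation}\label{eq:D}
D(x)=\dist(x,\Gamma)=\max_{\norm{q}\le1}\,[q^\top x-g(q)].
\end{equation}
Let $x^\circ\in\cG$ be a grid point nearest to a maximizer of $F$ on $\Gamma$. The Lipschitz property gives
\begin{equation}\label{eq:basic}
F(x^\circ)\ge F^*-\sqrt d\,\epsilon,\qquad D(x^\circ)\le\sqrt d\,\epsilon,\qquad F(x)\le F^*+D(x)\quad\forall x\in\cB.
\end{equation}
The \emph{empirical region} of matrices $M_1,\ldots,M_w$ is the Minkowski average $\hat\Gamma=\frac1w\sum_i\operatorname{conv}(Row(M_i))$. Its \emph{error} is $\zeta=\sup_{x\in\cB}|\dist(x,\hat\Gamma)-D(x)|$.

\begin{lem}\label{lem:sampling}
There is a constant $c_d$, depending only on $d$, such that for $w$ i.i.d.\ matrices with law $\mu$,
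\[
P\left[\zeta>(c_d+s)/\sqrt w\right]\le e^{-2s^2}\quad\forall s\ge0.
\]
\end{lem}

\begin{proof}
The support function of $\hat\Gamma$ is $\hat g(q)=\frac1w\sum_i\max_{x\in Row(M_i)}q^\top x$. By \eqref{eq:D}, $\zeta\le\sup_{\norm q\le1}|\hat g(q)-g(q)|$. Each summand is $\sqrt d$-Lipschitz in $q$ and vanishes at $q=0$. By Hoeffding's lemma, $\sqrt w(\hat g-g)$ has sub-Gaussian increments on the unit ball. Dudley's entropy bound then shows that the supremum has mean at most $c_d/\sqrt w$. Replacing one matrix changes the supremum by at most $1/w$, so McDiarmid's inequality gives the claim. See \cite{blm} for these inequalities.
\end{proof}

\section{Algorithm}

\subsection{Auxiliary variables and the virtual queue}

Before seeing $M[k]$, the controller picks a \emph{target} $Y[k]\in\cB$. It keeps a vector queue with $Q[1]=0$ and uses the rules
\begin{equation}\label{eq:queue}
X[k]\in\arg\max_{x\in Row(M[k])}Q[k]^\top x,\qquad Q[k+1]=\Pi\left(Q[k]+Y[k]-X[k]\right),
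\end{equation}
where $\Pi$ is projection onto the ball of radius $1/\epsilon$ about the origin.

\subsection{Distance estimates}

All window lengths $w,W$ in this section are powers of two. Let $D_{k,w}(x)$ be the distance from $x$ to the empirical region of $M[k-w],\ldots,M[k-1]$. Matrices with nonpositive index are set to an arbitrary fixed matrix. Given a longest window $W$, define radii
\begin{equation}\label{eq:radii}
\gamma_w=\frac{c_d+\sqrt{2\ln(W/w)}}{\sqrt w},\qquad w\le W.
\end{equation}
To compute the estimate $\hat D_k^W(x)$, start with the number $D_{k,W}(x)$ and project it successively onto the intervals
\[
[D_{k,w}(x)-\gamma_w,\ D_{k,w}(x)+\gamma_w],\qquad w=W/2,\,W/4,\,\ldots,\,1.
\]
Each projection moves the number toward a point of $[0,1]$ without passing it, so $\hat D_k^W(x)\in[0,1]$.

\subsection{Layered algorithm}

On each task, Layer 1 computes the distance estimates, Layer 2 picks the target, and Layer 3 applies \eqref{eq:queue}. There are two versions of Layer 2.
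\begin{itemize}
\item \emph{Randomized version, for any $F$.} Let $W$ be the least power of two with $W\ge1/\epsilon^4$. Draw the variables in \eqref{eq:selector} once, before task $1$, and set
\[
Y[k]=S(F-\hat D_k^W).
\]
\item \emph{Deterministic version, for $F$ of Jensen order $\beta$.} Let $\cW$ be the set of powers of two in $[\epsilon^{-2},2\epsilon^{\beta-3}]$. Set
\[
\tilde D_k=\min_{W\in\cW}\hat D_k^W,\qquad Y[k]\in\arg\max_{x\in\cG}\,[F(x)-2\tilde D_k(x)].
\]
\end{itemize}

\subsection{Discussion of the steps}

The randomized version never redraws its noise. Each distribution therefore has one preferred target, and the algorithm returns to that target after any unusual run of tasks. The deterministic version is optimistic. It treats a target as attainable if any one of its estimates does, which suits objectives for which aiming too low is the costly mistake.

Both versions store a window of matrices and compute $O(\epsilon^{-d}\log(1/\epsilon))$ distances to convex sets per task. This is much more work than the algorithm of \cite{source}. Note, however, that even with a constant task matrix the problem includes global maximization of a Lipschitz function over a polytope.

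\subsection{Key inequalities}

Fix a $\mu$-block $I=\{k_0,\ldots,k_0+m-1\}$.

\begin{lem}\label{lem:track}
Suppose each $Y[k]$ is determined by the seed and $M[1],\ldots,M[k-1]$. Then \eqref{eq:queue} gives
\begin{equation}\label{eq:track}
\expect{\norm{\overline X-\overline Y}}\le\frac1m\sum_{k\in I}\expect{D(Y[k])}+\frac\epsilon2+\frac{2}{\epsilon m}.
\end{equation}
Consequently, for any $\cB$-valued random vector $Y^*$,
\begin{equation}\label{eq:anchor}
\expect{F(\overline X)}\ge\expect{F(Y^*)-D(Y^*)}-\frac2m\sum_{k\in I}\expect{\norm{Y[k]-Y^*}}-\frac\epsilon2-\frac2{\epsilon m}.
\end{equation}
\end{lem}

\begin{proof}
Put $z_k=Y[k]-X[k]$, so that $\norm{z_k}\le1$. For $\norm q\le1/\epsilon$, nonexpansiveness of $\Pi$ gives
\[
\norm{Q[k+1]-q}^2\le\norm{Q[k]-q}^2+2(Q[k]-q)^\top z_k+1.
\]
Sum over $I$, use $\norm{Q[k_0]-q}\le2/\epsilon$, and maximize over $q$:
\[
\frac1\epsilon\Big\lVert\sum_{k\in I}z_k\Big\rVert\le\sum_{k\in I}Q[k]^\top z_k+\frac m2+\frac2{\epsilon^2}.
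\]
Given the seed and the earlier matrices, $Q[k]^\top z_k$ has mean $Q[k]^\top Y[k]-g(Q[k])$. By \eqref{eq:D} this is at most $D(Y[k])/\epsilon$, which proves \eqref{eq:track}. For \eqref{eq:anchor}, use
\[
F(\overline X)\ge F(Y^*)-\norm{\overline Y-Y^*}-\norm{\overline X-\overline Y},\qquad D(Y[k])\le D(Y^*)+\norm{Y[k]-Y^*}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:estimate}
Let $e_k^W=\sup_{x\in\cB}|\hat D_k^W(x)-D(x)|$. Then
\begin{align}
\sum_{k\in I}\expect{e_k^W}&\le C\left(\sqrt W+m/\sqrt W\right),\label{eq:est1}\\
\expect{(e_k^W)^4}&\le C/W^2\quad\mbox{for all $k\in I$ with $k-k_0\ge W$}.\label{eq:est2}
\end{align}
\end{lem}

\begin{proof}
Fix $k\in I$ with $k>k_0$. Let $v$ be the largest power of two not exceeding $\min\{k-k_0,W\}$. Every window of length $w\le v$ lies in the block. Let $\zeta_w$ be the error of its empirical region, and put $\zeta^+=\max_{w\le v}(\zeta_w-\gamma_w)_+$.

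Once window $v$ has been processed, the running estimate is within $\gamma_v+\zeta_v\le2\gamma_v+\zeta^+$ of $D(x)$, whatever the longer windows contain. After a further projection, the error is at most the larger of the previous error and the distance from $D(x)$ to the new interval. That distance is at most $\zeta^+$. Hence $e_k^W\le2\gamma_v+\zeta^+$.

By Lemma \ref{lem:sampling} and \eqref{eq:radii}, $P[\zeta_w-\gamma_w>s/\sqrt w]\le(w/W)^4e^{-2s^2}$. Integrating this tail and summing over powers of two gives
\begin{equation}\label{eq:excess}
\expect{(\zeta^+)^4}\le\sum_{w\le W}\frac{w^2}{2W^4}\le\frac1{W^2}.
\end{equation}
When $v=W$ this proves \eqref{eq:est2}. It also gives $\expect{e_k^W}\le2\gamma_v+W^{-1/2}$ in all cases. Each value $v<W$ occurs for at most $v$ tasks, and
\[
\sum_{v\le W}v\gamma_v\le\sqrt W\sum_{i\ge0}2^{-i/2}\left(c_d+\sqrt{2i\ln2}\right)\le C\sqrt W.
\]
Tasks with $v=W$ contribute at most $C/\sqrt W$ each, and task $k_0$ contributes at most $1$. This proves \eqref{eq:est1}.
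\end{proof}

\section{Performance analysis}\label{sec:performance}

\subsection{Arbitrary Lipschitz objectives}

\begin{thm}\label{thm:general}
Let $F$ be Lipschitz. On every $\mu$-block of size $m$, the randomized algorithm satisfies
\[
\expect{F(\overline X)}\ge F_\mu^*-C\left(\epsilon+\frac1{\epsilon^3m}\right).
\]
Hence $\tad(\epsilon)=O(1/\epsilon^4)$.
\end{thm}

\begin{proof}
Let $Y^*=S(F-D)$, using the same noise as the algorithm. By \eqref{eq:sel1} and \eqref{eq:basic},
\[
\expect{F(Y^*)-D(Y^*)}\ge F^*-C\epsilon.
\]
The estimate $\hat D_k^W$ depends on the matrices and not on the selected rows, so it is independent of the noise. Condition on the matrices and apply \eqref{eq:sel2}, followed by \eqref{eq:est1}:
\[
\frac1m\sum_{k\in I}\expect{\norm{Y[k]-Y^*}}\le\frac C\epsilon\left(\frac{\sqrt W}{m}+\frac1{\sqrt W}\right)\le C\left(\frac1{\epsilon^3m}+\epsilon\right).
\]
Substituting both bounds into \eqref{eq:anchor} proves the inequality. Rescaling $\epsilon$ by a constant gives the bound on $\tad$.
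\end{proof}

\subsection{Quasi-concave objectives}

\begin{thm}\label{thm:quasi}
Let $F$ be Lipschitz with Jensen order $\beta\in[0,1]$. On every $\mu$-block of size $m\ge1/\epsilon^{3-\beta}$, the deterministic algorithm satisfies
\[
\min\left\{\expect{F(\overline X)},\,F(\expect{\overline X})\right\}\ge F_\mu^*-C\epsilon.
\]
Hence $\tad(\epsilon)=O(1/\epsilon^{3-\beta})$. In particular, $\tad(\epsilon)=O(1/\epsilon^3)$ for every Lipschitz quasi-concave $F$.
\end{thm}

By Lemma \ref{lem:jensen}(a), the case $\beta=1$ recovers the adaptation time of \cite{source}.

\begin{proof}
Let $W_0$ and $W_1$ be the least and greatest elements of $\cW$. They are within a factor $2$ of $\epsilon^{-2}$ and $\epsilon^{\beta-3}$, respectively. Put $u_k=\min_{W\in\cW}e_k^W$ and $l_k=\sum_{W\in\cW}e_k^W$, so that
\[
D-l_k\le\tilde D_k\le D+u_k.
\]
Comparing $Y[k]$ with $x^\circ$ gives $F(Y[k])-2\tilde D_k(Y[k])\ge F^*-3\sqrt d\,\epsilon-2u_k$. Since $\tilde D_k\ge0$, $F\le F^*+D$ and $u_k\le l_k$, it follows that
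\begin{equation}\label{eq:two}
F(Y[k])\ge F^*-3\sqrt d\,\epsilon-2u_k,\qquad D(Y[k])\le3\sqrt d\,\epsilon+4l_k.
\end{equation}
Summing \eqref{eq:est1} over $\cW$ yields $\frac1m\sum_k\expect{l_k}\le C(\sqrt{W_1}/m+1/\sqrt{W_0})\le C\epsilon$. By \eqref{eq:track},
\begin{equation}\label{eq:close}
\expect{\norm{\overline X-\overline Y}}\le C\epsilon.
\end{equation}

Now set $y=F^*-(3\sqrt d+2)\epsilon$. By \eqref{eq:two},
\[
(y-F(Y[k]))_+^\beta\le2u_k^\beta1_{\{u_k>\epsilon\}}\le2\min\{\epsilon^{\beta-1}u_k,\ \epsilon^{\beta-4}u_k^4\}.
\]
For tasks with $k-k_0<W_0$, use the first term in the minimum and \eqref{eq:est1} with $W=W_0$. Their total expected contribution is at most $C\epsilon^{\beta-1}\sqrt{W_0}\le C\epsilon^{\beta-2}$.

For a task with $i=k-k_0\ge W_0$, use the second term and \eqref{eq:est2} with the largest $W\in\cW$ not exceeding $i$. This $W$ is at least $\min\{i/2,W_1\}$, so the task contributes at most $C\epsilon^{\beta-4}(i^{-2}+W_1^{-2})$. Adding the contributions gives
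\[
\frac1m\sum_{k\in I}\expect{(y-F(Y[k]))_+^\beta}\le C\left(\frac{\epsilon^{\beta-2}}m+\epsilon^{2-\beta}\right)\le C\epsilon.
\]
Let $K$ be an independent uniform index in $I$. Applying \eqref{eq:jensen} to $Y[K]$, conditionally on the matrices, gives $\expect{F(\overline Y)}\ge y-C\epsilon$. Applying it unconditionally gives $F(\expect{\overline Y})\ge y-C\epsilon$. Combine these with \eqref{eq:close}. The last claim follows from Lemma \ref{lem:jensen}(b).
\end{proof}

\subsection{Comparison with a fresh start}

The next bounds use standard methods, namely committing to an estimate and optimism (see \cite{agrawal-ec} for the latter). They are included only to make the comparison self-contained.

\begin{lem}\label{lem:convergence}
Every Lipschitz $F$ has $\tcv(\epsilon)=O(1/\epsilon^3)$. If $F$ is also quasi-concave, then $\tcv(\epsilon)=O(1/\epsilon^2)$.
\end{lem}

\begin{proof}
Let $W$ be the least power of two with $W\ge1/\epsilon^2$. Let $\hat\Gamma_v$ be the empirical region of the first $v$ matrices, with error $\zeta_v$.

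For the first claim, use one target $Y^*$ on all tasks after task $W$, chosen to maximize $F-\dist(\cdot,\hat\Gamma_W)$ over $\cG$. Then $F(Y^*)-D(Y^*)\ge F^*-2\sqrt d\,\epsilon-2\zeta_W$. By Lemma \ref{lem:sampling} and \eqref{eq:anchor}, the gap is at most $C(\epsilon+W/m)$.

For the second claim, on task $k\ge2$ let $v$ be the largest power of two not exceeding $\min\{k-1,W\}$. Choose $Y[k]$ to maximize $F-2(\dist(\cdot,\hat\Gamma_v)-\gamma_v)_+$ over $\cG$. Let $\zeta^+$ be the maximum of $(\zeta_v-\gamma_v)_+$ over powers of two $v\le W$. As in \eqref{eq:excess}, $\expect{\zeta^+}\le\epsilon$. Comparison with $x^\circ$ gives
\[
F(Y[k])\ge F^*-3\sqrt d\,\epsilon-2\zeta^+,\qquad D(Y[k])\le3\sqrt d\,\epsilon+4\zeta^++4\gamma_v.
\]
The first bound does not depend on $k$, so by quasi-concavity it also holds for the average target. Apply \eqref{eq:track} to tasks $2,\ldots,m$ and sum the radii as in Lemma \ref{lem:estimate}. Task $1$ moves the average by at most $1/m$. The gap is at most $C(\epsilon+1/(\epsilon m))$.
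\end{proof}

\section{Converse bounds}

Each construction below has only two task matrices, indexed by a sign $Z[k]\in\{-1,1\}$. Let $\mu_h$ be the distribution with $\expect{Z[k]}=h$. On a $\mu_h$-block of size $m\ge1/\epsilon^2$,
\begin{equation}\label{eq:noise}
\expect{|\overline Z-h|}\le\epsilon.
\end{equation}
When there are two rows, $A[k]\in\{0,1\}$ records which one is selected, with $0$ denoting the first. Put $\rho(s)=\min\{s,1-s\}$.

\subsection{A two-row system}

The first step shows that any failure of quasi-concavity contains a valley whose sides have equal height and nonzero slope.

\begin{lem}\label{lem:valley}
Suppose $F$ is Lipschitz and not quasi-concave. There are constants $a,b>0$, $\sigma\in(0,1/2]$, $y_0\in\mathbb{R}$, and an affine map $x:[-\sigma,1+\sigma]\to\cB$, such that $f(s)=F(x(s))-y_0$ is $b$-Lipschitz and
\begin{align}
f(s)&\le-a\rho(s)\quad\forall s\in[0,1],\label{eq:valley1}\\
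\max_{s\in[v,1+v]}f(s)&\ge a|v|\quad\forall v\in[-\sigma,\sigma].\label{eq:valley2}
\end{align}
\end{lem}

\begin{proof}
The restriction $\varphi:[0,1]\to\mathbb{R}$ of $F$ to some segment in $\cB$ has a minimizer $c$ with $\varphi(c)<y_1$, where $y_1=\min\{\varphi(0),\varphi(1)\}$. For $y\in[\varphi(c),y_1]$ define
\[
u_-(y)=\max\{u\le c:\varphi(u)\ge y\},\qquad u_+(y)=\min\{u\ge c:\varphi(u)\ge y\}.
\]
Both functions are monotone. By Lebesgue's theorem, both have finite derivatives at some $y_0\in(\varphi(c),y_1)$. As they are also bounded, there is $K>0$ with $|u_\pm(y)-u_\pm(y_0)|\le K|y-y_0|$ for all $y$. Write $u_0=u_-(y_0)$ and $u_1=u_+(y_0)$. Continuity gives $0<u_0<c<u_1<1$, and $\varphi\le y_0$ on $[u_0,u_1]$.

For $u\in[c,u_1]$ we have $u_+(\varphi(u))\le u$, and so $u_1-u\le K(y_0-\varphi(u))$. Symmetrically, $u-u_0\le K(y_0-\varphi(u))$ for $u\in[u_0,c]$. Reparametrize the segment by $u=u_0+s(u_1-u_0)$ and put $a=(u_1-u_0)/K$. This gives \eqref{eq:valley1}.

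Choose $\sigma$ so small that $a\sigma\le y_1-y_0$ and that $s\in[-\sigma,1+\sigma]$ stays on the segment. For $v\in[0,\sigma]$, the point $u_+(y_0+av)$ corresponds to some $s\in[1,1+v]$ with $f(s)\ge av$. Negative $v$ is handled by $u_-$.
\end{proof}

Give task $k$ the two rows $x(\sigma Z[k])$ and $x(1+\sigma Z[k])$. On any block, $F(\overline X)=y_0+f(\overline A+\sigma\overline Z)$. Under $\mu_h$ the optimal value is $y_0+f_h^*$, where
\[
f_h^*=\max_{s\in[0,1]}f(s+\sigma h)\ge a\sigma|h|.
\]

\begin{lem}\label{lem:pure}
There is a constant $\kappa>0$ with the following property. If the gap on a $\mu_h$-block of size $m\ge1/\epsilon^2$ is at most $\epsilon$, then
\[
\expect{\rho(\overline A)}\le\kappa(\epsilon+|h|),\qquad |h|\,P\left[h(\overline A-1/2)\le0\right]\le\kappa\epsilon.
\]
\end{lem}

\begin{proof}
The variable $f_h^*-f(\overline A+\sigma h)$ is nonnegative, and by \eqref{eq:noise} its mean is at most $(1+b\sigma)\epsilon$. By \eqref{eq:valley1} it is at least $a\rho(\overline A)-b\sigma|h|$, which gives the first bound. When $h(\overline A-1/2)\le0$, the point $\overline A+\sigma h$ lies in $[0,1]$, where $f\le0$. On that event the variable is at least $a\sigma|h|$, which gives the second bound.
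\end{proof}

\subsection{Objectives that are not quasi-concave}

By Lemma \ref{lem:pure}, a good algorithm uses essentially one row per block, and uses the correct row once $|h|$ is a large multiple of $\epsilon$. We move $h$ from negative to positive in steps too small to recognize. The algorithm must change rows somewhere among $O(\epsilon\sqrt m)$ steps, yet it can do so with probability only $O(\epsilon)$ at each one.

For $z\in\{-1,1\}^w$ with average $\overline z$, let $p_h(z)$ be its probability under i.i.d.\ signs of mean $h$. Let $\lambda\ge1$ and $h,h'\in[-1/2,1/2]$. If $|h-h'|\le1/(\lambda\sqrt w)$ and $|\overline z-h'|\le2\lambda/\sqrt w$, then
\begin{equation}\label{eq:ratio}
\ln\frac{p_{h'}(z)}{p_h(z)}=w\int_h^{h'}\frac{\overline z-u}{1-u^2}\,du\le w\cdot\frac1{\lambda\sqrt w}\cdot\frac{3\lambda}{\sqrt w}\cdot\frac43=4.
\end{equation}

\begin{thm}\label{thm:converse}
Let $F$ be Lipschitz and not quasi-concave. There are $c,\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$. Suppose $m\ge1/\epsilon^2$ is even and an algorithm has gap at most $\epsilon$ on every $\mu$-block of size $m$, for every $\mu$. Then $m\ge c/\epsilon^4$, and the algorithm is not deterministic. Consequently $\tad(\epsilon)=\Theta(1/\epsilon^4)$.
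\end{thm}

\begin{proof}
Use the two-row system and write $m=2w$. Put
\[
B=(4e^4/3)^2,\qquad H=8B\kappa\epsilon,\qquad\delta=B\kappa(\epsilon+H),\qquad N=\lceil2H\sqrt w\rceil.
\]
Choose $\epsilon_0$ so that $H\le1/2$ and $\delta\le1/16$. Define $h_j=-H+2Hj/N$ for $0\le j\le N$, and $h_{N+1}=H$. Consecutive values differ by at most $1/\sqrt w$.

\emph{Step 1: A slowly drifting law.} Divide the initial tasks into consecutive segments $I_0,\ldots,I_{N+1}$ of length $w$. Define a law $P$ under which the segments are independent. The signs on $I_j$ have law $p_{h_j}$ conditioned on $|\overline z-h_j|\le2/\sqrt w$. By Chebyshev's inequality, the conditioning event has probability at least $3/4$.

For $0\le j\le N$, let $P_j$ agree with $P$ before $I_j$ and use fresh i.i.d.\ signs of mean $h_j$ from then on. Under $P_j$, the set $I_j\cup I_{j+1}$ is a $\mu_{h_j}$-block of size $m$. By \eqref{eq:ratio} with $\lambda=1$, any nonnegative function $\Phi$ of the seed and of the signs up to the end of $I_{j+1}$ satisfies
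\begin{equation}\label{eq:dominate}
\mathbb{E}_P[\Phi]\le B\,\mathbb{E}_{P_j}[\Phi].
\end{equation}
Let $\alpha_j$ be the average of $A[k]$ over $I_j$. Put $\overline A_j=(\alpha_j+\alpha_{j+1})/2$ and $\rho_j=\rho(\overline A_j)$. Lemma \ref{lem:pure} and \eqref{eq:dominate} give
\begin{equation}\label{eq:transfer}
\mathbb{E}_P[\rho_j]\le\delta\quad(0\le j\le N),\qquad P[\overline A_0\ge1/2]\le\frac18,\qquad P[\overline A_N\le1/2]\le\frac18.
\end{equation}

\emph{Step 2: Counting row changes.} Both $\alpha_j$ and $\alpha_{j+1}$ lie in $[0,2\rho_j]$ if $\overline A_j\le1/2$, and both lie in $[1-2\rho_j,1]$ otherwise. Hence
\begin{align}
&|\alpha_{j+1}-\alpha_j|\le2\rho_j,\qquad(1-\alpha_j)\alpha_{j+1}\le2\rho_j,\label{eq:path1}\\
&\alpha_0\le2\rho_0+1_{\{\overline A_0\ge1/2\}},\qquad1-\alpha_N\le2\rho_N+1_{\{\overline A_N\le1/2\}}.\label{eq:path2}
\end{align}
Take expectations under $P$ in the identity
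\[
1=\alpha_0+\sum_{j=0}^{N-1}(\alpha_{j+1}-\alpha_j)+(1-\alpha_N).
\]
The result is $1\le2(N+2)\delta+1/4$. Since $N\le2H\sqrt w+1$ and $\delta\le1/16$, we get $4H\delta\sqrt w\ge3/8$. Both $H$ and $\delta$ are constant multiples of $\epsilon$, so $m\ge c/\epsilon^4$.

\emph{Step 3: Deterministic algorithms.} Suppose the algorithm is deterministic. Let $z_{<j}$ denote the signs before $I_j$. A fixed sequence is an admissible past, so each bound in \eqref{eq:transfer} with index $j$ also holds conditionally on any value of $z_{<j}$ of positive probability. Put $\pi_j=\mathbb{E}_P[\alpha_j\mid z_{<j}]$. By \eqref{eq:path2}, we have $\pi_0\le1/4$, and $\pi_N\ge3/4$ for every such $z_{<N}$.

Determinism makes $\alpha_j$ a function of $z_{<j+1}$. Thus \eqref{eq:path1} gives
\[
\mathbb{E}_P[(1-\alpha_j)\pi_{j+1}\mid z_{<j}]=\mathbb{E}_P[(1-\alpha_j)\alpha_{j+1}\mid z_{<j}]\le2\delta\le1/8.
\]
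If $\pi_j\le1/4$, some extension of $z_{<j}$ therefore has $\pi_{j+1}\le(1/8)/(3/4)<1/4$. By induction, some $z_{<N}$ has $\pi_N\le1/4$, a contradiction.

Finally, apply Step 2 with the least even $m\ge\max\{\tad(\epsilon),1/\epsilon^2\}$. This gives $\tad(\epsilon)=\Omega(1/\epsilon^4)$, which matches Theorem \ref{thm:general}.
\end{proof}

\subsection{Two variations of the model}\label{sec:variants}

\emph{Pasts made of long i.i.d.\ blocks.} The proof uses the arbitrary past that \cite{source} allows. If the whole task sequence must consist of i.i.d.\ blocks of size at least $m$, the bound on $m$ loses at most a logarithm. Take $\lambda=\sqrt{\ln(1/\epsilon)}$ and omit the conditioning. Hold each value of $h$ for two segments, and use steps of size at most $1/(\lambda\sqrt w)$. Then $P$ and all the $P_j$ have the required form. By \eqref{eq:ratio} and Hoeffding's inequality,
\[
\mathbb{E}_P[\Phi]\le e^4\,\mathbb{E}_{P_j}[\Phi]+2\epsilon^2\quad\mbox{whenever }0\le\Phi\le1.
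\]
Step 2, with $N=O(1+H\lambda\sqrt w)$, now gives $m=\Omega(\epsilon^{-4}/\ln(1/\epsilon))$.

\emph{Expectation inside the objective.} Suppose that, in the two-row system, some algorithm and some $m$ satisfy $F(\expect{\overline X})\ge F_{\mu_h}^*-\epsilon$ on the first $m$ tasks for all $h$. The mean $s(h)=\expect{\overline A}$ is a polynomial in $h$. Apply the proof of Lemma \ref{lem:pure} to the constant $s(h)$. For small $\epsilon$ it gives $s(-2\kappa\epsilon)<1/2<s(2\kappa\epsilon)$, and $\rho(s(h))<1/2$ for all $|h|\le2\kappa\epsilon$. This contradicts the intermediate value theorem. Together with Theorem \ref{thm:quasi}, this shows that the criterion of \cite{source} can be met in finite time for every $\epsilon$ if and only if $F$ is quasi-concave.

\subsection{Every exponent between $2$ and $3$}

Let all durations equal $1$ and let the rewards lie in $[-2,2]^2$. For $\beta\in[0,1]$ define
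\[
\psi_\beta(\theta)=\min\{\theta_1,\phi_\beta(\theta_2)\},\qquad
\phi_\beta(u)=\begin{cases}u&\mbox{if }u\ge0,\\-|u|^{1/\beta}&\mbox{if }u<0,\ \beta>0,\\0&\mbox{if }u<0,\ \beta=0.\end{cases}
\]
This utility is Lipschitz, nondecreasing and quasi-concave.

\begin{thm}\label{thm:spectrum}
For each $\beta\in[0,1]$, the utility $\psi_\beta$ has $\tad(\epsilon)=\Theta(1/\epsilon^{3-\beta})$. The lower bound needs at most one change of distribution.
\end{thm}

\begin{proof}
For $\beta>0$ the superlevel sets are $\{\theta_1\ge y,\ \theta_2\ge\phi_\beta^{-1}(y)\}$, and $\phi_\beta^{-1}$ is $\beta$-H\"older on bounded sets. So Lemma \ref{lem:jensen}(b) applies, as it does for $\beta=0$. Theorem \ref{thm:quasi} gives the upper bound.

For the lower bound with $\beta=1$, offer the single reward vector $(0,Z[k])$ with $h=0$. The gap is $\expect{|\overline Z|}/2=\Omega(1/\sqrt m)$.

Now let $\beta<1$. Let $L\ge1$ be a Lipschitz constant of $\phi_\beta$ on $[-2,2]$, and put
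\[
\epsilon'=(1+L)\epsilon,\qquad H=16\epsilon',\qquad\eta=H^\beta/4,\qquad w=\lfloor1/(6H^2)\rfloor.
\]
For small $\epsilon$ we have $H\le\eta\le1/4$. Offer the reward vectors $(Z[k],Z[k])$ and $(Z[k]+H/2,Z[k]-\eta)$. If the signs average $h$ and the second row is used a fraction $s$ of the time, the utility is
\[
\min\{h+sH/2,\ \phi_\beta(h-s\eta)\}.
\]
For $h=-H$, the second term is at least $\phi_\beta(-2\eta)\ge-H/2$. The optimum is then $-H/2$, and the loss from using $s$ is $H(1-s)/2$. For $h=H$, the optimum is $H$ and the loss is at least $\min\{H,s\eta\}$.

Suppose the gap is at most $\epsilon$ on all blocks of size $m\ge1/\epsilon^2$. By \eqref{eq:noise}, the losses above, evaluated at $s=\overline A$, have mean at most $\epsilon'$. Running $\mu_{-H}$ from task $1$ therefore gives $\expect{1-\overline A}\le1/8$ on the first $m$ tasks. These tasks contain at least $m/(2w)$ disjoint segments of length $w$. On one of them, the average decision $\alpha$ satisfies $\expect{\alpha}\ge3/4$.

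Change the distribution to $\mu_H$ at the start of that segment. The relative entropy between the two laws of the segment is
\[
wH\ln\frac{1+H}{1-H}\le3wH^2\le\frac12.
\]
By Pinsker's inequality their total variation distance is at most $1/2$, so $\expect{\alpha}\ge1/4$ after the change. On the block of size $m$ that starts at the change, $\overline A\ge\alpha w/m$. Hence
\[
\epsilon'\ge\expect{\min\{H,\eta\alpha w/m\}}\ge\tfrac14\min\{H,\eta w/m\}.
\]
Since $H=16\epsilon'$, this forces $m\ge\eta w/(4\epsilon')=\Omega(\epsilon^{\beta-3})$. Take $m=\max\{\tad(\epsilon),\lceil1/\epsilon^2\rceil\}$ and use $\beta<1$ to conclude.
\end{proof}

\subsection{Ratios with separate denominators}

Let $0<t_{min}<t_{max}$, and let $[\theta_{min},\theta_{max}]\subseteq\mathbb{R}^n$ be a box with nonempty interior. Take $\cB$ to be the polytope of all $(t,r)$ with $t\in[t_{min},t_{max}]^n$ and with $(r_1/t_1,\ldots,r_n/t_n)$ in the box.

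\begin{cor}\label{cor:separate}
Let $\psi$ be Lipschitz and entrywise nondecreasing on the box, and let $F$ be given by \eqref{eq:separate}. If $\psi(\theta)=\min_i\phi_i(\theta_i)$ for nondecreasing functions $\phi_i$, then $\tad(\epsilon)=O(1/\epsilon^3)$. Otherwise $\tad(\epsilon)=\Theta(1/\epsilon^4)$, and no deterministic algorithm adapts.
\end{cor}

\begin{proof}
By Theorems \ref{thm:quasi} and \ref{thm:converse}, it suffices to show that $F$ is quasi-concave exactly when $\psi$ has the stated form. Each function $\phi_i(r_i/t_i)$ is quasi-concave, and so is their minimum.

Conversely, suppose $F$ is quasi-concave, and let $E$ be a nonempty superlevel set of $\psi$. Represent $\theta,\theta'\in E$ by two points of $\cB$. In each coordinate, give denominator $t_{max}$ to the smaller ratio and $t_{min}$ to the other. The midpoint of these two points has ratios
\[
\frac{\theta_i+\theta_i'}2-\frac\chi2|\theta_i-\theta_i'|,\qquad\mbox{where }\chi=\frac{t_{max}-t_{min}}{t_{max}+t_{min}}>0.
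\]
This vector of ratios belongs to $E$. If $\theta$ minimizes $p^\top\theta$ over $E$ for a strictly positive vector $p$, it follows that
\[
p^\top(\theta'-\theta)\ge\chi\sum_ip_i|\theta_i'-\theta_i|\quad\forall\theta'\in E.
\]
So $\theta$ is the unique minimizer for every $p'$ that satisfies $|p_i'-p_i|<\chi p_i$ for all $i$. The minimizer is thus locally constant in $p$, and hence constant on the positive orthant. Letting $p$ approach each coordinate vector shows that $E$ has an entrywise least element.

For any $\theta$, let $\theta^{(i)}$ be $\theta_{max}$ with its $i$th entry replaced by $\theta_i$. Put $\phi_i(\theta_i)=\psi(\theta^{(i)})$ and $y=\min_i\phi_i(\theta_i)$. The least element of $\{\psi\ge y\}$ lies below every $\theta^{(i)}$, and therefore below $\theta$. So $\psi(\theta)\ge y$, while monotonicity gives $\psi(\theta)\le y$.
\end{proof}

For $n\ge2$, a utility that is strictly increasing in every coordinate cannot have the form $\min_i\phi_i(\theta_i)$. The sum of energy efficiencies therefore has adaptation time $\Theta(1/\epsilon^4)$. So does the sum of their logarithms when $\theta_{min}>0$. In contrast, the smallest energy efficiency has adaptation time $O(1/\epsilon^2)$, by Lemma \ref{lem:jensen}(a) and Theorem \ref{thm:quasi}.

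\section{Conclusion}

Adaptation costs no more than convergence, in order, for the concave renewal problem of \cite{source}. Without concavity it can cost a factor of $1/\epsilon$ more. Every Lipschitz objective that is not quasi-concave has optimal adaptation time $\Theta(1/\epsilon^4)$ and requires randomization. Quasi-concave objectives can be handled deterministically in time $O(1/\epsilon^3)$, and they realize every exponent from $2$ to $3$. This paper does not determine the exact order for each individual quasi-concave objective, the best dependence on the dimension, or whether the logarithm in Section \ref{sec:variants} can be removed.

\end{document}
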